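# HOW MANY NEURONS MUST FIRE? THE EXACT COST OF SPIKING SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking networks save energy because most of their neurons stay silent. We determine how much silence sparse recovery permits. A $k$-sparse signal in $\mathbb R^N$ is observed through Gaussian measurements, and at most $k(N/k)^\beta$ neurons may ever fire. For every $\beta\in[0,1]$, amplitude profile, noise level and target error, we find the number of measurements required, with its sharp constant. The lower bound is unconditional. It holds for every network with one neuron per atom in which silent neurons have no effect, whatever the neuron model or computing power. At $\beta=0$ the limit is attained by adaptive spiking sparse recovery with a non-convex penalty and an annealed leak, in constant time and with $O(k)$ spikes. A network that needs a constant fraction fewer measurements must therefore fire more neurons by a power of $N/k$.

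## 1. Introduction

Sparse recovery (SR) asks for a $k$-sparse signal $\mathbf x\in\mathbb R^N$ given a stimulus $\mathbf s=\Phi\mathbf x+\mathbf e\in\mathbb R^M$, where $\Phi=[\phi_1,\dots,\phi_N]$ and $M\ll N$. Spiking SR (SSR) assigns an integrate-and-fire neuron to each atom $\phi_j$. The firing rates are meant to solve

$$
\min_{\mathbf a\ge0}\ E(\mathbf a)=\tfrac12\|\mathbf s-\Phi\mathbf a\|^2+\lambda^2\sum_{j}g(a_j/\lambda). \tag{1}
$$

The $\ell_1$ case $g(z)=z$ was built in hardware in [1], and the convergence of such networks is studied in [2–5]. Zhang, Yu and Zheng [6] proposed the adaptive network A-SSR, which realizes a concave $g$ by lowering the leak of neurons that fire often. They analyzed convergence to a critical point and observed better accuracy than SSR in experiments. The journal version is [7].

However, convergence to a critical point does not say whether the signal is recovered, or at what cost in spikes. Tang, Lin and Davies [3] asked how many spikes their network uses, and answered only empirically. Counting arguments for firing floors, as in [8], give only order $k$ here. Without a firing constraint, the information limit is known for binary [9] and finitely valued [10] amplitudes in certain ranges of sublinear sparsity. Bayesian message passing has its own amplitude-dependent threshold [11]. A computationally hard range is expected above the information limit, on overlap-gap [12] and low-degree [13] evidence. None of these results relates the number of measurements to the activity of a network.

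In this work we find that relation exactly (Theorem 1), and we show that non-convex adaptation attains its low-activity end (Theorem 2). Table 1 summarizes the results. The lower bound rests on one observation: until a neuron fires, the network behaves as if its atom did not exist. The bound therefore also covers greedy, thresholding and active-set algorithms, for any number of iterations.

| Neurons that may fire | Threshold for $M/(2k\log(N/k))$ | Attained by |
|---|---|---|
| $(1+\varepsilon)k$ up to $k(N/k)^{o(1)}$ | $\delta^*(0,D)$ | annealed A-SSR, $O(k)$ spikes |
| $k(N/k)^\beta$, $0<\beta<1$ | $\delta^*(\beta,D)$ | screening and subset search |
| all $N$ | $\delta^*(1,D)$, the information limit | screening and subset search |

**Table 1.** Firing budget and measurements for error $D$. The function $\delta^*$ is given in (4). The last row agrees with [9, 10] in the cases treated there.

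Several tools are borrowed. Sections come from superposition codes [14], and splitting a likelihood ratio by overlap is standard (see [9]). Screening before selection is from [15], continuation in $\lambda$ for non-convex penalties is analyzed in [16], and comparison with a restricted run follows [17]. Our deletion rules resemble stable sample compression [18], with an added causal order.

## 2. Spiking Sparse Recovery under a Firing Budget

Put $L=\log(N/k)$. Throughout,

$$
k\to\infty,\qquad L\to\infty,\qquad M/(2kL)\to\delta\in(0,\infty).
$$

The atoms are independent $\mathcal N(0,I/M)$ vectors. The noise is $\mathbf e=\sigma\sqrt k\,\mathbf e_0$, where $\sigma\ge0$ and $\mathbf e_0$ is one more such vector.

The amplitudes $0<\xi_1\le\dots\le\xi_k$ have a *profile* $q$. This means that $p\mapsto\xi_{\lceil pk\rceil}$ converges in $L^2(0,1)$ to a non-decreasing function $q>0$. Sorted i.i.d. positive samples with finite second moment satisfy this almost surely. A uniformly random injection $\pi:[k]\to[N]$ places the amplitudes, so $x_{\pi(i)}=\xi_i$ and the support is $S=\pi([k])$. We call $i$ the *label* of neuron $\pi(i)$.

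The error of an estimate is $\mathrm{MSE}(\mathbf a)=\|\mathbf a-\mathbf x\|^2/k$. We write w.h.p. for "with probability tending to one". Constants $C$ never depend on $N$ or $k$.

### 2.1. The Dynamic of Annealed A-SSR

Assume that $g(0)=0$, $g'(0)=1$, and $g'$ is non-negative, non-increasing and $\kappa$-Lipschitz for some $\kappa<1$. This is a normalized, uniform version of the curvature rule in [6]. Examples are $(1-e^{-\kappa z})/\kappa$ and the minimax concave penalty (MCP) [19], for which $g'(z)=(1-\kappa z)_+$.

Let $n_j(t)$ count the spikes of neuron $j$ up to time $t$, and let $\mathbf a(t)=\mathbf n(t)/t$ be the firing rates. Let $\mathbf m=\alpha*\mathbf n$, where $\alpha(t)=e^{-t/\tau}/\tau$ for $t\ge0$, so that $\tau\dot{\mathbf m}=\mathbf n-\mathbf m$. With $\mathbf b=\Phi^T\mathbf s$ and $W=\Phi^T\Phi-I$, the soma current and its integral are

$$
\boldsymbol\mu=\mathbf b-W\dot{\mathbf m},\qquad \mathbf U(t)=t\mathbf b-W\mathbf m(t). \tag{2}
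$$

Neuron $j$ spikes whenever its potential

$$
\nu_j=U_j-\Theta\,g'(n_j/\Theta)-n_j,\qquad \Theta(t)=\max(\theta,\lambda t), \tag{3}
$$

reaches $1$. For $t\ge t_0:=\theta/\lambda$, this is the potential equation of [6] for problem (1). Before $t_0$, the parameter $\lambda$ is replaced by the larger value $\theta/t$, which is the annealing. We take (3) as the definition, with no refractory period or clipping. The diagonal of $W$, which vanishes for unit-norm atoms, accounts for the small fluctuations of $\|\phi_j\|$.

### 2.2. Rules of an Event-Driven Network

A *network* is a measurable, possibly randomized procedure that can be run with any subset of the neurons present. It receives $\mathbf s$ and the atoms of the neurons present. It returns an estimate $\hat{\mathbf a}$ and the list of neurons that fire, ordered by first spike. It is *event-driven* if the following hold for each value of its random seed.

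1. For every $h$, deleting neurons that are not among the first $h$ on the list leaves those $h$ entries unchanged.
2. Deleting neurons that never fire changes neither the list nor the estimate.
3. A neuron that never fires has $\hat a_j=0$.

SSR and A-SSR obey these rules, with ties broken by index. So do their variants with other leaks, delays, noise or refractory periods. Orthogonal matching pursuit and iterative soft or hard thresholding also obey them: an atom fires when it first enters an iterate, and simultaneous entries are ordered by decreasing score.

The rules allow every neuron to know $\mathbf s$, every spike to broadcast a whole atom, and unlimited computation on what has been broadcast. They exclude the joint use of atoms that have not fired, as in preprocessing that mixes the whole dictionary.

### 2.3. The Threshold

Let $V(p)=\sigma^2+\int_0^pq^2$. This is the interference that remains when the weakest fraction $p$ of the coefficients is unexplained. For $0\le D<\int_0^1q^2$, define $p_D$ by $V(p_D)=\sigma^2+D$, and put

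$$
\delta^*(\beta,D)=\sup_{p_D<p\le1}\ \inf_{0<p'<p}\ \max\left\{\frac{(1-\beta)V(p)}{q(p')^2},\ \frac{p-p'}{\log\big(V(p)/V(p')\big)}\right\}. \tag{4}
$$

To move from $p$ to $p'$, the neurons in between must first get to fire within the budget. They must then be told apart from the false neurons that fired with them. The two terms in (4) are the costs of these two tasks.

**Theorem 1.** *Fix $\beta\in[0,1]$ and $0\le D<\int_0^1q^2$.*

*(a) If $\delta<\delta^*(\beta,D)$, there is $c>0$ such that, for every sequence of event-driven networks and every budget $K\le k(N/k)^{\beta+o(1)}$,*

$$
\mathbb P\big(\text{at most }K\text{ neurons fire and }\mathrm{MSE}(\hat{\mathbf a})\le D+c\big)\to0 .
$$

*(b) If $\delta>\delta^*(\beta,D)$, then for every $\varepsilon>0$ some event-driven network has, w.h.p., $\mathrm{MSE}(\hat{\mathbf a})\le D+\varepsilon$, at most $(1+\varepsilon)k(N/k)^\beta$ firing neurons, and $O(k(N/k)^\beta)$ spikes.*

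Lemma 1 collects Gaussian estimates. Lemmas 2 and 3 prove (a), and Lemmas 4 and 5 prove (b) for $\beta>0$. The case $\beta=0$ of (b) is in Section 2.4.

For a set of labels $O\subset[k]$, write

$$
\mathbf r_O=\mathbf s-\sum_{i\in O}\xi_i\phi_{\pi(i)},\qquad V_O=\sigma^2+\frac1k\sum_{i\notin O}\xi_i^2 .
$$

Then $\mathbf r_O\sim\mathcal N(0,kV_OI/M)$.

**Lemma 1.** *W.h.p. the following hold, uniformly over $O\subset[k]$ and $F\subset S^c$.*

*(i) $\|\mathbf r_O\|^2=(1+o(1))kV_O$.*

*(ii) Fix $\rho\in(0,1]$. If $|F|\le\rho k$, the Gram matrix of $\mathbf e_0$ and the atoms in $S\cup F$ is within $\omega=C\sqrt\rho$ of $I$ in operator norm, where $C$ depends only on $\delta$. In particular, the deviation is $o(1)$ when $|F|=o(k)$.*

*(iii) If $|F|\le k$, then*

$$
V_O\,e^{-|F|/(\delta k)-o(1)}\le\tfrac1k\operatorname{dist}\big(\mathbf s,\operatorname{span}\Phi_{\pi(O)\cup F}\big)^2\le(1+o(1))V_O .
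$$

*Proof.* Part (i) follows from the $\chi^2_M$ tail bound, since there are only $2^k=e^{o(M)}$ sets $O$.

There are at most $e^{fL+k}$ sets $F$ of size $f\le k$. The singular values of an $M\times d$ matrix with independent $\mathcal N(0,1/M)$ entries lie within $\sqrt{d/M}+t$ of $1$, except with probability $2e^{-Mt^2/2}$ [20]. Taking $t^2=2\rho/\delta$ and a union bound gives (ii).

For (iii), the upper bound follows from (i). For the lower bound we may assume $d=|O|+|F|\ge1$. The $d$ atoms involved are independent of $\mathbf r_O$. So the squared distance is $\|\mathbf r_O\|^2X$, where $X\sim\mathrm{Beta}(u,w)$, $u=(M-d)/2$ and $w=d/2$. Since $d=o(M)$,

$$
\mathbb P(X\le z)\le z^{u-1}\,\mathbb EX^{1-u}=z^{u-1}\frac{\Gamma(u+w)}{\Gamma(u)\Gamma(w+1)}=z^{u-1}e^{o(M)} .
$$

At $z=e^{-f/(\delta k)-\varepsilon}$, with $f=|F|$, this is $e^{-fL-\varepsilon\delta kL+o(kL)}$. A union bound over $O$ and $F$ finishes the proof. ∎

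Now assume $\delta<\delta^*(\beta,D)$. Choose $p>p_D$ and $\delta'>\delta$ such that the infimum in (4) at $p$ exceeds $\delta'$. Put $v=V(p)$ and

$$
\bar p=\sup\{p'\in(0,p):\ \delta'q(p')^2<(1-\beta)v\},\qquad\sup\emptyset=0 .
$$

For $\bar p<p'<p$, the first term in (4) is at most $\delta'$, so the second exceeds $\delta'$. Using the continuity of $V$, we obtain

$$
q(p')^2<\frac{(1-\beta)v}{\delta'}\quad(p'<\bar p),\qquad V(p')\ge v\,e^{-(p-p')/\delta'}\quad(\bar p\le p'\le p). \tag{5}
$$

Split the labels into the *weak* set $H_0=\{i\le\bar pk\}$, the *middle* set $H_1=\{\bar pk<i\le pk\}$ and the *strong* set $G=\{i>pk\}$. Let $H=H_0\cup H_1$. We will show that few weak neurons fire, and that middle neurons may fire but are rarely identified.

Generate $\pi$ in two steps. First draw $k$ disjoint random sections $B_1,\dots,B_k\subset[N]$ of size $J=\lfloor N/k\rfloor$. Then draw each $\pi(i)$ uniformly from $B_i$. Condition on the sections, the seed of the network, and the positions and atoms of $G$. Knowing $\mathbf s$ is then the same as knowing $\mathbf r_G$.

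Let $P$ be the conditional law. Let $Q$ be the law under which $\mathbf r_G$, the remaining atoms and the positions $(\pi(i))_{i\in H}$ are independent, with the same marginals as under $P$. For $T\subset H$, consider the data

$$
\mathcal Y_T=\big(\mathbf r_G,\ \ \pi|_{H_0\cup T},\ \ (\phi_j)_{j\notin\pi(H_0\setminus T)}\big),
$$

and let $Z_T$ be its likelihood ratio $dP/dQ$. Call the run with the neurons $\pi(H_0\setminus T)$ deleted the *$T$-run*. It is a function of $\mathcal Y_T$, and under $Q$ it is independent of $\pi|_T$.

**Lemma 2.** *Let $c_1=(1-\delta/\delta')/2$. For every small fixed $\varepsilon>0$, w.h.p. all $T\subset H$ with $|T\cap H_0|\le\varepsilon k$ satisfy*

$$
Z_T\le z_T:=\exp\Big\{(1-c_1)\big(|T\cap H_1|+(1-\beta)\varepsilon k\big)L+o(kL)\Big\}.
$$

*Proof.* For $O\subset H$ put $v_O=V_{G\cup O}$, so that $v_\emptyset\to v$. Suppose $|O\cap H_0|\le\varepsilon k$, and put $y=|O\cap H_1|/k$ and $w=(1-\beta)\varepsilon$. The value $v_O$ is smallest when $O$ takes the largest labels of $H_1$ and of $H_0$. Hence (5) gives

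$$
v_O/v\ge e^{-y/\delta'}-w/\delta'-o(1).
$$

For small $\varepsilon$ this is bounded away from zero. Moreover, $-\log(1-we^{y/\delta'}/\delta')\le(w/\delta')(1+C(y+w))$. Therefore

$$
\delta\log\frac{v_\emptyset}{v_O}\le\frac\delta{\delta'}(1+Cw)(y+w)+o(1)\le(1-c_1)(y+w)+o(1). \tag{6}
$$

Let $f_O$ be the density of $\mathcal N(0,kv_OI/M)$. For positions $\pi'(i)\in B_i$, define

$$
\mathcal L_O(\pi')=f_O\Big(\mathbf r_G-\sum_{i\in O}\xi_i\phi_{\pi'(i)}\Big)\Big/f_\emptyset(\mathbf r_G).
$$

Integrating out the deleted atoms and the unobserved positions shows that $Z_T$ is the average of $\mathcal L_{T\cup H_1}(\pi')$ over all $\pi'$ that agree with $\pi$ on $T$.

Fix such a $\pi'$, and let $O\subset H_1\setminus T$ be the set of other labels where it agrees with $\pi$. The atoms at the disagreeing positions are distinct and lie outside $S$. Given $\pi$, $\Phi_S$ and $\mathbf e$, averaging over them is a Gaussian convolution, which turns $\mathcal L_{T\cup H_1}(\pi')$ into $\mathcal L_{T\cup O}(\pi)$. At most a fraction $J^{-|O|}$ of the $\pi'$ have agreement set $O$. Thus

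$$
\mathbb E[Z_T\mid\pi,\Phi_S,\mathbf e]\le\sum_{O\subset H_1\setminus T}J^{-|O|}\mathcal L_{T\cup O}(\pi).
$$

By Lemma 1(i), $\mathcal L_{T\cup O}(\pi)=(v_\emptyset/v_{T\cup O})^{M/2}e^{o(M)}$. By (6), the logarithm of each term of the sum is at most

$$
(1-c_1)\big(|T\cap H_1|+(1-\beta)\varepsilon k\big)L-c_1|O|L+o(kL).
$$

There are at most $2^k$ sets $O$ and $2^k$ sets $T$. Markov's inequality with the factor $4^k=e^{o(kL)}$ proves the lemma. ∎

**Lemma 3.** *Theorem 1(a) holds.*

*Proof.* The bounds $z_T$ are deterministic. So for events $\mathcal A_T$ determined by $\mathcal Y_T$, with $T$ as in Lemma 2,

$$
\mathbb P\Big(\bigcup_T\mathcal A_T\Big)\le o(1)+\sum_Tz_T\,\mathbb E\,Q(\mathcal A_T), \tag{7}
$$

where $\mathbb E$ averages over the conditioning. We also use the following consequence of the arithmetic–geometric mean inequality. A set of at most $K'$ neurons, chosen independently of the positions of $h$ given labels, contains all these positions with probability at most $(K'/(hJ))^h$.

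Put $c=(v-V(p_D))/2$. Fix a small $\gamma>0$, and then a small $\varepsilon\le c_1\gamma$. We work on the event that at most $K$ neurons fire and $\mathrm{MSE}(\hat{\mathbf a})\le D+c$.

*Step 1: few weak neurons fire.* If $\beta=1$, then $H_0$ is empty. Let $\beta<1$, and suppose that at least $h=\lfloor\varepsilon k\rfloor$ weak neurons fire. Let $T$ be the labels of the first $h$ of them. By rule 1, deleting the other weak neurons preserves the list up to the last neuron of $\pi(T)$. So the following event $\mathcal A_T$ occurs: $\pi(T)$ lies among the first $K$ entries of the $T$-run. For each fixed $T\subset H_0$ of size $h$,

$$
Q(\mathcal A_T)\le(K/(hJ))^h\le e^{-(1-\beta)\varepsilon kL+o(kL)} .
$$

The sum in (7) is at most $2^ke^{-c_1(1-\beta)\varepsilon kL+o(kL)}$, which tends to zero.

*Step 2: few middle neurons are identified.* Let $\hat S=\{j:|\hat a_j|>\gamma\}$. The error bound gives $|\hat S|\le Ck/\gamma^2$. Suppose that $\hat S$ contains at least $\lceil\gamma k\rceil$ middle neurons. Let $T$ consist of the labels of exactly that many, together with the labels of all weak neurons that fire. By Step 1 we may assume $|T\cap H_0|\le\varepsilon k$.

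By rule 2, the $T$-run returns the same estimate. So the following event $\mathcal A_T$ occurs: the set $\hat S$ of the $T$-run has size at most $Ck/\gamma^2$ and contains $\pi(T\cap H_1)$. For each fixed $T$ of this form,

$$
Q(\mathcal A_T)\le e^{-\gamma kL+o(kL)},\qquad z_T\le e^{(1-c_1^2)\gamma kL+o(kL)} .
$$

Again (7) tends to zero.

Outside an event of probability $o(1)$, all but $2\gamma k$ labels $i\in H$ therefore have $|\hat a_{\pi(i)}|\le\gamma$. This gives

$$
\sqrt{\mathrm{MSE}(\hat{\mathbf a})}\ge\sqrt{V(p-2\gamma)-\sigma^2}-\gamma-o(1).
$$

Since $V(p)-\sigma^2=D+2c$, for small $\gamma$ this contradicts $\mathrm{MSE}(\hat{\mathbf a})\le D+c$. ∎

Next assume $\delta>\delta'>\delta^*(\beta,D)$. We first find a finite sequence of decoding stages.

**Lemma 4.** *For every $\varepsilon>0$ there are $1=p_0>p_1>\dots>p_R>0$ with $V(p_R)<\sigma^2+D+\varepsilon$ such that, for $1\le l\le R$,*

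$$
\delta'q(p_l)^2>(1-\beta)V(p_{l-1}),\qquad \delta'\log\frac{V(p)}{V(p_l)}\ge p-p_l\quad(p_l\le p\le1). \tag{8}
$$

*Proof.* Let $\Psi(p)=\delta'\log V(p)-p$. The second condition says that $p_l$ minimizes $\Psi$ on $[p_l,1]$. Let $p_\infty$ be the infimum of the endpoints of all finite chains satisfying (8), including the trivial chain $p_0=1$.

Suppose $p_\infty>p_D$. By continuity, $p_\infty$ minimizes $\Psi$ on $[p_\infty,1]$. By (4), some $p'\in(0,p_\infty)$ satisfies

$$
\delta'q(p')^2>(1-\beta)V(p_\infty),\qquad\Psi(p')<\Psi(p_\infty).
$$

A minimizer of $\Psi$ on $[p',1]$ then lies in $[p',p_\infty)$. It can be appended to any chain ending close enough to $p_\infty$, which is a contradiction. Hence $p_\infty\le p_D<1$. ∎

Let $\beta>0$ and $K=k(N/k)^\beta$. Fix a chain with $R\ge1$, and choose $\gamma>0$ with $\delta V(p_R)/(\gamma+V(p_R))\ge(1+2\gamma)\delta'$. Then (8) gives

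$$
\delta\log\frac{\gamma+V(p)}{\gamma+V(p_l)}\ge(1+2\gamma)(p-p_l)\qquad(p_l\le p\le1). \tag{9}
$$

The network starts from the residual $\mathbf r=\mathbf s$ and repeats the following round $R$ times, breaking ties by index.

- *Screening.* The $\lfloor K/R\rfloor$ silent neurons with the largest values of $\phi_j^T\mathbf r$ fire once, in decreasing order of these values. If fewer are present, they all fire.
- *Selection.* Among the sets $A$ of at most $k$ fired neurons, choose one that minimizes

$$
\mathcal C(A)=\delta\log\Big(\gamma+\tfrac1k\operatorname{dist}(\mathbf s,\operatorname{span}\Phi_A)^2\Big)+(1+\gamma)\frac{|A|}k .
$$

The round ends by setting $\hat{\mathbf a}$ to the least-squares fit on $A$ and $\mathbf r=\mathbf s-\Phi\hat{\mathbf a}$. This network obeys rules 1–3 and emits at most $K$ spikes.

**Lemma 5.** *W.h.p. this network has $\mathrm{MSE}(\hat{\mathbf a})\le V(p_R)-\sigma^2+o(1)$.*

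*Proof.* Let $G_l=\{i>\lceil p_lk\rceil\}$. We show by induction that after round $l$ the selected set is $A=\pi(O)\cup F$, with $F\subset S^c$ and

$$
|F|=o(k),\qquad|G_l\setminus O|=o(k),\qquad\|\mathbf r-\mathbf r_O\|=o(\sqrt k). \tag{10}
$$

This holds for $l=0$ with $A=\emptyset$. Assume it for $l-1$, so that $V_O\le V(p_{l-1})+o(1)$.

*Screening.* By (8), choose $0<u<u'<q(p_l)$ with $\delta u^2>(1-\beta)V(p_{l-1})$. Condition on $\pi$, $\Phi_S$ and $\mathbf e$. For each fixed $O$ with $V_O\le V(p_{l-1})+o(1)$, the number of $j\notin S$ with $\phi_j^T\mathbf r_O>u$ is binomial. By Lemma 1(i), its mean is at most

$$
N\exp\big(-Mu^2/(2\|\mathbf r_O\|^2)\big)=o(K).
$$

It exceeds $K/(2R)$ with probability at most $e^{-K/(2R)}=o(2^{-k})$. So the bound $K/(2R)$ holds w.h.p. for all these $O$ at once.

By Lemma 1(ii) with $\rho=1$, a vector of norm $o(\sqrt k)$ has inner product above a fixed positive constant, in absolute value, with only $o(k)$ atoms. Apply this to $\mathbf r-\mathbf r_O$. At most $K/(2R)+2k<\lfloor K/R\rfloor$ neurons then have $\phi_j^T\mathbf r>u'$, so all the silent ones among them fire.

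Lemma 1(ii) also shows that $(\phi_{\pi(i)}^T\mathbf r-\xi_i)_{i\notin O}$ has norm $o(\sqrt k)$. Since $q(p_l)>u'$, all but $o(k)$ labels of $G_l$ have now fired.

*Selection.* Let $A=\pi(O)\cup F$ now denote the new minimizer. Let $T$ be the set of fired labels in $G_l\setminus O$, and put $y=|T|/k$. Then

$$
V_{O\cup T}\le V(p_l)+o(1),\qquad V_O-V_{O\cup T}\ge V(p_l+y)-V(p_l)-o(1).
$$

Compare $A$ with the admissible set $\pi(O\cup T)$. Lemma 1(iii) and then (9) give

$$
0\ge\mathcal C(A)-\mathcal C(\pi(O\cup T))\ge\delta\log\frac{\gamma+V_O}{\gamma+V_{O\cup T}}-(1+\gamma)y+\gamma\frac{|F|}k-o(1)\ge\gamma\Big(y+\frac{|F|}k\Big)-o(1).
$$

This proves the first two claims of (10). The new residual is an orthogonal projection of $\mathbf r_O$. Hence $\|\mathbf r-\mathbf r_O\|^2=\|\mathbf r_O\|^2-\|\mathbf r\|^2=o(k)$ by Lemma 1(i) and (iii), and the induction closes.

Finally, $\mathbf r_O-\mathbf r=\Phi(\hat{\mathbf a}-\mathbf x_{\pi(O)})$, where $\mathbf x_{\pi(O)}$ keeps only the entries in $\pi(O)$. Lemma 1(ii) gives $\|\hat{\mathbf a}-\mathbf x_{\pi(O)}\|=o(\sqrt k)$. The lemma follows from (10) at $l=R$. ∎

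### 2.4. Optimality of A-SSR

Let $\eta(u)=0$ for $u\le1$. For $u>1$, let $\eta(u)$ be the solution $z$ of $z+g'(z)=u$. Then $\eta$ is non-decreasing and $1/c_g$-Lipschitz, where $c_g=1-\kappa$. Put $\psi(u)=u-\eta(u)$, and define the squared bias of the penalty at level $\ell$ by

$$
D_g(\ell)=\ell^2\int_0^1\psi\big(q(p)/\ell\big)^2\,dp .
$$

**Theorem 2.** *Suppose that*

$$
\sigma^2+D_g(\ell)<\delta\ell^2\qquad\text{for all }\ell\ge\lambda. \tag{11}
$$

*Fix $\tau,\varepsilon>0$. For every sufficiently large constant $\theta$, the network (2)–(3) has the following properties w.h.p.*

*(i) At most $\varepsilon k$ neurons outside $S$ ever fire, and at most $Ckt$ spikes are emitted by time $t$.*

*(ii) $|\mathrm{MSE}(\mathbf a(t))-D_g(\lambda)|\le\varepsilon$ for all $t\ge t_0$.*

*(iii) $\mathbf a(t)$ converges to a critical point $\mathbf a^*$ of (1). If $\sigma=0$ and $g'(\xi_1/\lambda)=0$, then $\mathbf a^*=\mathbf x$.*

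*Moreover, if $\delta>\delta^*(0,D)$, then MCP with suitable $\kappa$ and $\lambda$ satisfies (11) and $D_g(\lambda)\le D+\varepsilon$.*

To prove it, we use an auxiliary network. Fix a small $\rho\le\varepsilon$. Let $F$ consist of the first $\lfloor\rho k\rfloor$ neurons outside $S$ to fire, or all of them if fewer do. The auxiliary network keeps only $A=S\cup F$ and runs for all time. By rule 1, every neuron of $F$ fires in it. Lemmas 6 and 7 describe its trajectory, and Lemma 8 shows that it coincides with the full network.

In these lemmas, vectors and $W$ are restricted to $A$. Lemma 1(ii) gives

$$
\|W\|\le\omega=C\sqrt\rho,\qquad\|\mathbf b-\mathbf x\|\le C\omega\sqrt k .
$$

Put $\varepsilon_1=\omega+1/\theta$. We assume $\omega\le c_g/2$, $\varepsilon_1\le1$ and $t_0\ge1$. From now on, constants $C$ are also independent of $\rho$, $\theta$ and $t$. Define

$$
\zeta_j(t)=\max_{t'\le t}\Theta(t')\,\eta\big(U_j(t')/\Theta(t')\big),\qquad\boldsymbol\Delta(t)=\mathbf m/\Theta-\eta(t\mathbf x/\Theta).
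$$

**Lemma 6.** *We have $0\le\zeta_j-n_j\le1/c_g$. The norms $\|\dot{\boldsymbol\zeta}\|$, $\|\dot{\mathbf m}\|$ and $\|\boldsymbol\zeta-\mathbf m\|$ are at most $C\sqrt k$. Moreover,*

$$
\|\boldsymbol\Delta\|\le C\varepsilon_1\sqrt k,\qquad\|\dot{\boldsymbol\Delta}\|\le C\sqrt k/\max(t,t_0).
$$

*Bounds on derivatives hold almost everywhere.*

*Proof.* The map $h_t(z)=z+\Theta g'(z/\Theta)$ has slope in $[c_g,1]$. The number $\Theta\eta(U_j/\Theta)$ is the least $z\ge0$ with $h_t(z)\ge U_j$. At all times $h_t(n_j)\ge U_j-1$, so this number is at most $n_j+1/c_g$. At a spike, $h_t(n_j(t-))=U_j-1$, so it is at least $n_j(t-)+1=n_j(t)$. Taking running maxima gives the first claim. In particular $n_j\le\max_{t'\le t}U_j(t')_+$, so Gronwall's inequality for $\mathbf m$ excludes an accumulation of spikes.

The quantity $\Theta\eta(U/\Theta)$ is $1/c_g$-Lipschitz in $U$ and non-increasing in $\Theta$. Since $\Theta$ is non-decreasing, $\zeta_j$ is locally Lipschitz and $0\le\dot\zeta_j\le|\mu_j|/c_g$. With $\mathbf d=\boldsymbol\zeta-\mathbf n$, we have $\dot{\mathbf m}=\alpha*\dot{\boldsymbol\zeta}-(\mathbf d-\alpha*\mathbf d)/\tau$. So on any interval $[0,t]$,

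$$
\sup\|\dot{\mathbf m}\|\le\frac{\|\mathbf b\|+\omega\sup\|\dot{\mathbf m}\|}{c_g}+\frac{\sqrt{|A|}}{c_g\tau}.
$$

As $\omega\le c_g/2$, this bounds $\dot{\mathbf m}$. The bounds on $\dot{\boldsymbol\zeta}$ and on $\boldsymbol\zeta-\mathbf m=\mathbf d+\tau\dot{\mathbf m}$ follow. We also get $\|\boldsymbol\mu-\mathbf x\|\le C\omega\sqrt k$.

The reference path $\Theta\eta(tx_j/\Theta)$ is non-decreasing in $t$, so it equals its own running maximum. Therefore

$$
\big|\zeta_j(t)-\Theta\eta(tx_j/\Theta)\big|\le c_g^{-1}\int_0^t|\mu_j-x_j| .
$$

The vector of right-hand sides has norm at most $C\omega t\sqrt k$. Adding the bound on $\boldsymbol\zeta-\mathbf m$ and dividing by $\Theta$ bounds $\boldsymbol\Delta$.

For $t<t_0$, we have $\|\dot{\boldsymbol\Delta}\|\le(\|\dot{\mathbf m}\|+\|\mathbf x\|/c_g)/\theta$. For $t>t_0$, we have $\dot{\boldsymbol\Delta}=(\dot{\mathbf m}-\mathbf m/t)/(\lambda t)$. These give the last bound. ∎

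**Lemma 7.** *The objective $E$ has a unique minimizer $\mathbf a^*$ on $\mathbb R_+^A$, and for $t\ge t_0$,*

$$
\|\mathbf a(t)-\mathbf a^*\|^2\le Ck\,\frac{t_0+\log(t/t_0)}t .
$$

*Proof.* On $\mathbb R_+^A$, $E$ is strongly convex with modulus $1-\omega-\kappa\ge c_g/2$. From $E(\mathbf a^*)\le E(0)$ we get $\|\mathbf a^*\|\le C\sqrt k$.

For $t\ge t_0$, put $\bar{\mathbf a}=\boldsymbol\zeta/t$. Then

$$
t\nabla E(\bar{\mathbf a})=\mathbf z+\mathbf w,\qquad\mathbf z=h_t(\boldsymbol\zeta)-\mathbf U\ge0,\qquad\mathbf w=W(\boldsymbol\zeta-\mathbf m).
$$

A running maximum grows only while it is attained, so $\mathbf z^T\dot{\boldsymbol\zeta}=0$ almost everywhere.

Let $\mathcal E(t)=E(\bar{\mathbf a})-E(\mathbf a^*)$. We use the gap argument familiar from the Frank–Wolfe method. Differentiation and convexity give, respectively,

$$
t^2\dot{\mathcal E}=\mathbf w^T\dot{\boldsymbol\zeta}-(\mathbf z+\mathbf w)^T\bar{\mathbf a},\qquad t\mathcal E\le(\mathbf z+\mathbf w)^T\bar{\mathbf a}-\mathbf w^T\mathbf a^* .
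$$

Adding them yields $t\,(t\mathcal E)'\le\mathbf w^T(\dot{\boldsymbol\zeta}-\mathbf a^*)\le Ck$. Since $\mathcal E(t_0)\le Ck$, integration gives $t\mathcal E(t)\le Ck(t_0+\log(t/t_0))$. Strong convexity and $\|\mathbf a-\bar{\mathbf a}\|\le C\sqrt k/t$ finish the proof. ∎

**Lemma 8.** *If $\rho$ and $1/\theta$ are small enough, then w.h.p. $|F|<\lfloor\rho k\rfloor$.*

*Proof.* For $j\in F$, equation (2) reads

$$
U_j/\Theta=\phi_j^T\mathbf r(t)-(W\boldsymbol\Delta)_j,\qquad\mathbf r(t)=\Phi\,\psi(t\mathbf x/\Theta)+t\mathbf e/\Theta . \tag{12}
$$

The left side exceeds $1$ when $j$ first fires. We bound the two terms on the right over all time.

The curve $\mathbf r(t)$ depends only on $\pi$, $\Phi_S$ and $\mathbf e$. It starts at $0$, is constant after $t_0$, and has length at most $C\sqrt k$. The function $(\sigma^2+D_g(\ell))/\ell^2$ is continuous and vanishes at infinity, so (11) holds with a uniform margin. Since $\psi$ is Lipschitz, $\|\psi(\mathbf x/\ell)\|^2/k\to D_g(\ell)/\ell^2$ uniformly in $\ell\ge\lambda$. By Lemma 1(ii), there is a constant $\gamma\in(0,1/4)$, independent of $\rho$ and $\theta$, with

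$$
\sup_t\|\mathbf r(t)\|^2\le(1-3\gamma)^2\delta k .
$$

Condition on the curve. For each $j\notin S$, the variable $X_j=\sup_t\phi_j^T\mathbf r(t)$ has mean at most $\mathbb E\int|\phi_j^T\dot{\mathbf r}|\le C\sqrt{k/M}=o(1)$. Gaussian concentration gives

$$
\mathbb P(X_j>1-\gamma)\le\exp\Big(-\frac{M(1-2\gamma)^2}{2(1-3\gamma)^2\delta k}\Big)=o(k/N).
$$

Hence w.h.p. only $o(k)$ neurons outside $S$ have $X_j>1-\gamma$.

For the second term, Lemmas 6 and 7 show that $\boldsymbol\Delta$ has a limit $\boldsymbol\Delta_\infty$, and that

$$
\|\boldsymbol\Delta-\boldsymbol\Delta_\infty\|\le C\sqrt k\,\min\{\varepsilon_1,(t_0/t)^{1/3}\}.
$$

A locally Lipschitz function $f$ that tends to zero satisfies $\sup f^2\le2\int_0^\infty|f\dot f|$. Apply this to each coordinate of $W(\boldsymbol\Delta-\boldsymbol\Delta_\infty)$ and sum:

$$
\sum_{j\in A}\sup_t(W\boldsymbol\Delta)_j^2\le2\omega^2\|\boldsymbol\Delta_\infty\|^2+4\omega^2\int_0^\infty\|\boldsymbol\Delta-\boldsymbol\Delta_\infty\|\,\|\dot{\boldsymbol\Delta}\|\,dt\le C\rho\sqrt{\varepsilon_1}\,k .
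$$

By (12), every $j\in F$ has $X_j>1-\gamma$ or $\sup_t|(W\boldsymbol\Delta)_j|>\gamma$. Thus

$$
|F|\le o(k)+C\gamma^{-2}\sqrt{\varepsilon_1}\,\rho k,
$$

which is below $\lfloor\rho k\rfloor$ for small $\varepsilon_1$. ∎

*Proof of Theorem 2.* By Lemma 8, no neuron outside $A$ ever fires. So the full and auxiliary networks have the same spikes.

Part (i) follows from Lemma 8 and $\|\mathbf n(t)\|_1\le\sqrt{|A|}\,\|\boldsymbol\zeta(t)\|\le Ckt$. For $t\ge t_0$, Lemma 6 gives $\|\mathbf a(t)-\lambda\eta(\mathbf x/\lambda)\|\le C\varepsilon_1\sqrt k$, which implies (ii).

By Lemma 7, $\mathbf a(t)\to\mathbf a^*$, and $\mathbf a^*$ satisfies the first-order conditions on $A$. A neuron $j\notin A$ has $U_j<\Theta+1$ at all times. Dividing by $t$ and passing to the limit gives $\phi_j^T(\mathbf s-\Phi\mathbf a^*)\le\lambda$, which is the remaining first-order condition. If $\sigma=0$ and $g'(\xi_1/\lambda)=0$, then $\mathbf x$ also satisfies the conditions on $A$, and uniqueness gives $\mathbf a^*=\mathbf x$. This proves (iii).

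It remains to tune MCP. Since $\log(V(p)/V(p'))\ge(p-p')q(p')^2/V(p)$, the first term in (4) dominates when $\beta=0$. Hence

$$
\delta^*:=\delta^*(0,D)=\sup_{p_D<p\le1}\frac{V(p)}{q(p-)^2}. \tag{13}
$$

Letting $p\downarrow p_D$ gives $V(p_D)\le\delta^*q_D^2$, where $q_D=q(p_D+)$. Choose $\kappa<1$ with $\kappa^2\delta>\delta^*$. Take $\lambda=\kappa q_D$ if $q_D>0$, and $\lambda=\sqrt\varepsilon$ otherwise.

For MCP and $u\ge0$, we have $0\le\psi(u)\le\min(u,1)$, and $\psi(u)=0$ when $u\ge1/\kappa$. So $\sigma^2+D_g(\ell)\le V(p)$, where $p$ is the measure of the set $\{q<\ell/\kappa\}$. Let $\ell\ge\lambda$.

- If $p>p_D$, then $V(p)\le\delta^*q(p-)^2\le\delta^*\ell^2/\kappa^2$.
- If $p\le p_D$, then $V(p)\le\delta^*q_D^2\le\delta^*\ell^2/\kappa^2$.

In both cases (11) holds. If $q_D>0$, then $p\le p_D$ at $\ell=\lambda$, so $D_g(\lambda)\le D$. Otherwise $D_g(\lambda)\le\lambda^2=\varepsilon$. ∎

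Reading the rates at the constant time $t_0$, with $\varepsilon/2$ in place of $\varepsilon$, gives Theorem 1(b) for $\beta=0$. The proof of Theorem 1 is now complete.

## 3. Numerical Examples

The values below are evaluations of (4). They are not simulation results.

For equal amplitudes, $q\equiv1$, and any $D<1$,

$$
\delta^*(\beta,D)=\max\Big\{(1-\beta)(1+\sigma^2),\ \frac1{\log(1+\sigma^{-2})}\Big\}.
$$

The second term, read as $0$ when $\sigma=0$, is the information limit of [9, 10]. For $\delta$ strictly between that limit and $1+\sigma^2$, the least number of firing neurons is

$$
k\,(N/k)^{1-\delta/(1+\sigma^2)+o(1)} .
$$

Thus the range that is believed to be computationally hard has an unconditional and exactly known cost in activity.

For amplitudes uniform on $(0,1)$ and $\sigma=0$, put $p'=tp$ in (4). For $0<\beta<1$ and any $D<1/3$, this gives

$$
\delta^*(\beta,D)=\frac{1-t}{3\log(1/t)},\qquad\text{where}\quad\frac{t^2(1-t)}{\log(1/t)}=1-\beta .
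$$

| Profile | $\beta=0$ | $\beta=1/4$ | $\beta=1/2$ | $\beta=3/4$ | $\beta=1$ |
|---|---|---|---|---|---|
| equal, $\sigma=0$ | 1 | 0.750 | 0.500 | 0.250 | 0 |
| equal, $\sigma^2=0.1$ | 1.100 | 0.825 | 0.550 | 0.417 | 0.417 |
| uniform, $\sigma=0$ | 0.333 | 0.315 | 0.291 | 0.255 | 0 |

**Table 2.** The threshold $\delta^*(\beta,0)$. Annealed A-SSR attains the column $\beta=0$.

For uniform amplitudes, letting $\sqrt{Nk}$ neurons fire and using unlimited computation saves only about 13% of the measurements that A-SSR needs with $O(k)$ spikes.

For comparison, exact recovery by noiseless $\ell_1$ minimization has threshold $\delta=1$ whatever the amplitudes [21]. If half the amplitudes equal $1$ and half equal $2$, the noiseless rates of annealed A-SSR converge exactly to $\mathbf x$ once $\delta>5/8$. For $q(p)=p^h$ and $\sigma=0$, equation (13) gives $\delta^*(0,0)=1/(2h+1)$, which can be arbitrarily small.

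## 4. Conclusion

We determined the exact tradeoff between measurements, error and the exponent of the firing budget for event-driven sparse recovery with Gaussian dictionaries. Among all such networks in which $k(N/k)^{o(1)}$ neurons fire, non-convex adaptation with an annealed leak has the best possible measurement threshold. The networks that attain the threshold for $\beta>0$ use exhaustive search, so we make no claim about their running time. Whether A-SSR remains optimal without annealing is left open.
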